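# THE SELF-RANK CURVE OF A DATASET AND ITS SHARP DIMENSION BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *self-rank* $S_K(\mathbf A)$ of a dataset $\mathbf A\in\mathbb R^{N\times M}$ is the smallest number of samples whose span reconstructs the data as accurately as the best rank-$K$ approximation. For a single target rank $K\ll N$, known results put its worst case at about $\sqrt{KN}$. We ask how high the whole curve $K\mapsto S_K(\mathbf A)$ can be, and find that all target ranks draw on one budget. Every dataset admits numbers $w_1\ge w_2\ge\dots\ge0$ with $\sum_i w_i^2\le N$ such that $S_K(\mathbf A)\le K+\lceil w_1+\dots+w_K\rceil$ for every $K$. Conversely, every such envelope is reached by one explicit dataset up to a constant factor. The loss vanishes when the budget is spread over many scales. Hence the known worst case can occur at only a bounded number of scales of $K$, and the root mean square of the oversampling $S_K/K-1$ is at most $2+o(1)$, where the constant 2 is optimal. The characterization extends, up to constants, to approximation ratio $1+\varepsilon$.

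## INTRODUCTION

Principal components give the most accurate low-dimensional summary of a dataset, but they are not members of it. A summary made of actual samples generally has to be larger to reach the same accuracy. Anonymous (n.d.) named the required number of samples the self-rank, and plotted its estimate against the target rank for a face dataset. This paper determines how high such a plot can be.

Let the columns of $\mathbf A\in\mathbb R^{N\times M}$ be the samples, and let $\lambda_1\ge\lambda_2\ge\dots$ be the squared singular values. Write $\mathbf A_K$ for the best rank-$K$ approximation, and $\Pi_{\mathbb S}$ for the projection onto the span of the columns indexed by $\mathbb S$. Put

$$T_K=\|\mathbf A-\mathbf A_K\|_F^2=\sum_{i>K}\lambda_i,\qquad \operatorname{err}(\mathbb S)=\|\mathbf A-\Pi_{\mathbb S}(\mathbf A)\|_F^2,$$

$$S_K^{\varepsilon}(\mathbf A)=\min\{|\mathbb S|:\operatorname{err}(\mathbb S)\le(1+\varepsilon)T_K\}.$$

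The self-rank is $S_K=S_K^0$, and we call $K\mapsto S_K(\mathbf A)$ the *self-rank curve*. The condition number $\kappa(\mathbf A)$ is the ratio of the largest to the smallest nonzero singular value. Our contributions are the following:

- We prove one inequality that constrains the self-ranks at all target ranks jointly, with the optimal constant.
- We prove a converse. It determines the smallest dimension in which a prescribed concave curve can be reached, always up to a constant factor and asymptotically exactly for curves spread over many scales.
- We extend the characterization to $\varepsilon>0$. In particular, a single dataset needs $\Omega(K/\varepsilon)$ samples at every $K\le\varepsilon^2N$.

## RELATED WORK AND MOTIVATION

Self-rank belongs to the study of the column subset selection problem (CSSP). Let $e_r$ denote the $r$-th elementary symmetric polynomial. Deshpande et al. (2006) showed by volume sampling that, for each $r\le\operatorname{rank}\mathbf A$, some $r$ columns satisfy

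$$\operatorname{err}(\mathbb S)\le (r+1)\,e_{r+1}(\lambda)/e_r(\lambda).\tag{1}$$

Deshpande & Rademacher (2010) find such columns in deterministic polynomial time. Guruswami & Sinop (2012) bounded the right side of (1) by $\frac{r+1}{r+1-K}T_K$ for $r\ge K$, which gives

$$S_K^\varepsilon\le K+\lceil K/\varepsilon\rceil.\tag{2}$$

The order $K/\varepsilon$ is optimal (Deshpande & Vempala, 2006; Guruswami & Sinop, 2012; Boutsidis et al., 2014).

Although (2) says nothing at $\varepsilon=0$, the proof of Lemma 3.1 in Guruswami & Sinop (2012) contains a further factor $\frac{N-r}{N-K}$. Keeping that factor yields

$$S_K\le K+\big\lceil\sqrt{K(N-K)}\big\rceil.\tag{3}$$

When $K$ divides $N$, the computation in their Section 6 gives a matrix with $S_K\ge\sqrt{KN}$. We therefore regard the worst case at a single target rank as known.

Each of these lower bounds uses a matrix built for one $K$. Dereziński et al. (2020) construct a matrix that is hard at several subset sizes. They compare $K$ columns with rank $K$, and do not consider how many additional columns close the gap. This leaves two questions: *Can one dataset have a large self-rank at all target ranks? Which dimension does a prescribed self-rank curve require?* Table 1 summarizes our answers.

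**Table 1:** Consequences of the bounds above, compared with our results. In the third row, $n\to\infty$ and $n=o(N)$.

| Quantity | From earlier work | This paper |
|---|---|---|
| Constraint on the curve | (3), for each $K$ separately | one budget, with a converse |
| Worst root mean square of $S_K/K-1$ | $O(\sqrt{\ln N})$ | $2+o(1)$ |
| Largest $\theta$ with $S_K-K\ge\theta\sqrt{KN}$ for all $K\le n$ | at most $1+o(1)$ | $(2+o(1))/\sqrt{\ln n}$ |
| Lower bound $S_K^\varepsilon=\Omega(K/\varepsilon)$ | a matrix for each $K$ | one matrix for all $K\le\varepsilon^2N$ |

## JOINT BOUNDS ON THE SELF-RANK CURVE

Think of the $i$-th principal component as costing $1+w_i$ samples. The first theorem says that the surcharges $w_i$ have mean square at most one, whatever the data.

**Theorem 1.** *For every nonzero $\mathbf A\in\mathbb R^{N\times M}$ there are $w_1\ge\dots\ge w_N\ge0$ such that*

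$$\sum_{i=1}^N w_i^2\le N\qquad\text{and}\qquad S_K(\mathbf A)\le K+\lceil w_1+\dots+w_K\rceil\quad\text{for all }K\le N.\tag{4}$$

*One can also require $w_1\le\kappa(\mathbf A)^2-1$. If $S_K$ is replaced by $S_K^\varepsilon$ with $\varepsilon>0$, one can require $w_1\le1/\varepsilon$.*

For the converse, we prescribe costs $c_1\ge\dots\ge c_n\ge1$ and put

$$s_K=\sum_{i\le K}c_i,\qquad C=\sum_{i\le n}c_i^2,\qquad \eta=\max_{K\le n}\frac{s_K^2}{KC}.$$

By Cauchy–Schwarz, $\eta\le1$. A small $\eta$ means that no single target rank accounts for much of $C$.

**Theorem 2.** *Suppose that (a) $C\le N/4$, or (b) $C\le(1-3\eta^{1/5})N$. Then there is a matrix $\mathbf A$ with $N$ rows and columns of equal norm such that*

$$S_K(\mathbf A)\ge s_K\quad\text{for all }K\le n.$$

*In case (a), it also satisfies $\kappa(\mathbf A)^2\le2c_1$.*

**Remark 1-** Given any $w_1\ge\dots\ge w_N\ge0$ with $\sum w_i^2\le N$, apply case (a) with $n=\lfloor N/16\rfloor$ and $c_i=1+w_i/4$. The resulting dataset has $S_K\ge K+\frac14(w_1+\dots+w_K)$ for all $K\le N/16$. For larger $K$, every dataset has $S_K\le N<16K$. So, up to constants, the budget is the only limit on the height of the curve.

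**Corollary 3.** *Let $N^*$ be the smallest dimension in which some dataset has $S_K\ge s_K$ for all $K\le n$. Then $C/9\le N^*\le\lceil4C\rceil$. Moreover, $N^*/C\to1$ as $\eta\to0$.*

The rank-by-rank bound (3) certifies a dimension of order only $\eta C$. Corollary 3 is thus asymptotically exact in the regime where (3) is off by an unbounded factor.

**Corollary 4.** *Let $\mathbf A$ range over nonzero matrices with $N$ rows.*

*(a) We have*
$$\Bigg(\frac1N\sum_{K=1}^{\operatorname{rank}\mathbf A}\Big(\frac{S_K(\mathbf A)}K-1\Big)^2\Bigg)^{1/2}\le2+\frac2{\sqrt N},$$
*and the maximum of the left side over $\mathbf A$ tends to 2 as $N\to\infty$.*

*(b) If $n\to\infty$ and $n=o(N)$, then*
$$\max_{\mathbf A}\ \min_{K\le n}\frac{S_K(\mathbf A)-K}{\sqrt{KN}}=\frac{2+o(1)}{\sqrt{\ln n}}.$$

*(c) For each $\mathbf A$ and $\theta>0$, at most $64/\theta^2$ of the intervals $[2^k,2^{k+1})$ contain a $K$ with $S_K(\mathbf A)-K\ge\theta\sqrt{KN}$.*

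A tolerance $\varepsilon>0$ caps the surcharges at $1/\varepsilon$. Up to constants, it has no other effect.

**Theorem 5.** *There is an absolute constant $\gamma>0$ with the following property. Let $N\ge2$, $0<\varepsilon\le\gamma$, and $1/\varepsilon\ge c_1\ge\dots\ge c_N\ge0$ with $\sum c_i^2\le N$. Then some matrix $\mathbf A$ with $N$ rows satisfies*

$$S_K^\varepsilon(\mathbf A)\ge\gamma\,(c_1+\dots+c_K)\quad\text{for all }K\le N.$$

**Remark 2-** Taking $c_i=(1+w_i)/2$ matches every capped envelope of Theorem 1 up to a constant. Taking $c_i=1/\varepsilon$ for $i\le\varepsilon^2N$, and zero afterwards, gives one dataset on which (2) has the right order for every $K\le\varepsilon^2N$.

The proofs are given in the supplementary material.

## ALGORITHM FOR SAMPLING

No combinatorial search is needed to stay within the budget. The following procedure combines known steps. Our proof shows that (4) holds for the sizes of its outputs.

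> **Algorithm 1: Sampling within the budget**
>
> **Require:** $\mathbf A$ and a target rank $K<\operatorname{rank}\mathbf A$.
> **Output:** $\mathbb S$ with $\operatorname{err}(\mathbb S)\le T_K$.
>
> 1. Compute the squared singular values $\lambda$ of $\mathbf A$.
> 2. Let $r$ be the smallest integer with $(r+1)e_{r+1}(\lambda)\le T_K\,e_r(\lambda)$.
> 3. Return $r$ columns satisfying (1), using Deshpande & Rademacher (2010).

## SELF-RANK OF SYNTHETIC DATA

We give two analytic examples.

**A square-root curve.** Let $c_i=\sqrt{n/i}$, so that $\sqrt{nK}\le s_K\le2\sqrt{nK}$. Each single requirement $S_K\ge s_K$ can be met in dimension $O(n)$. Here $C\sim n\ln n$ and $\eta\to0$. By Corollary 3, meeting all of the requirements at once takes dimension $(1+o(1))\,n\ln n$.

**Well-conditioned data.** Theorem 2 of Anonymous (n.d.) asserts that $K$ columns achieve $\operatorname{err}(\mathbb S)\le\big(1+\frac{\kappa^2-1}{N-K}\big)T_K$. We do not use this statement, because it fails in general. Let $N=M=2K$, and let $\mathbf A^T\mathbf A$ consist of $K$ diagonal blocks $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Then $\kappa^2=3$ and $T_K=K$.

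A block contributes error $4$, $3/2$ or $0$ when $0$, $1$ or $2$ of its columns are selected. This sequence is convex, so any $K$ columns have error at least $3K/2$. That exceeds the asserted bound $K+2$ once $K\ge5$. Duplicating every column gives the same counterexample with $M>N$.

## CONCLUSION

The self-ranks of a dataset at different target ranks share one quadratic budget, equal to the ambient dimension. Up to constants, any way of spending this budget can be forced by a single dataset. We have not determined the best constant in Theorem 2(a), which lies between $1/4$ and $1$, and we have not optimized $\gamma$. Our results describe the curves that a dataset can reach or exceed. Which integer sequences occur exactly as self-rank curves remains open.

---

# Supplementary Material

We first replace the self-rank by a smooth spectral quantity. We then prove the budget inequality for this quantity, and finally construct the matching datasets.

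## RELATION TO A SPECTRAL SURROGATE

A *profile of length $L$* is a positive nonincreasing step function $\lambda$ on $(0,L]$. The length $L$ and the breakpoints may be any positive reals. A matrix of rank $L$ has the profile equal to $\lambda_i$ on $(i-1,i]$. For $0<x<L$ and $t\ge0$, define

$$T(x)=\int_x^L\lambda,\qquad \Phi(t)=\int_0^L\frac{\lambda}{1+t\lambda}.$$

The function $\Phi$ decreases strictly from $\int_0^L\lambda$ to $0$. Hence there is a unique $t(x)>0$ with $\Phi(t(x))=T(x)$, and $t(x)$ increases with $x$. Set

$$d(x)=t(x)T(x),\qquad h(x)=d(x)-x.$$

For a matrix, $t\Phi(t)$ and $\Phi(t)$ are the expected size and error of a determinantal sample (Dereziński et al., 2020). This motivates the definition.

**Lemma 6.** *For a matrix of rank $L$ and an integer $1\le K<L$, Algorithm 1 returns at most $\lceil d(K)\rceil$ columns. Moreover, $d(K)\le\kappa^2K$.*

*Proof:* Let $t=t(K)$ and $p_i=t\lambda_i/(1+t\lambda_i)$. Let $X$ be a sum of independent Bernoulli variables with means $p_i$. Then $\mathbb EX=d(K)<L$.

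Dümbgen & Wellner (2020, inequality (7) in the proof of Proposition 1) show that any such sum satisfies
$$(r+1)\Pr(X=r+1)\le(\mathbb EX)\Pr(X=r)$$
for each integer $r\ge\mathbb EX$ with $\Pr(X=r)>0$. Here $\Pr(X=r)$ is proportional to $t^re_r(\lambda)$. For $r=\lceil d(K)\rceil$ we obtain $(r+1)e_{r+1}/e_r\le d(K)/t=T_K$, which is the first claim.

For the second claim, $K\lambda_1\ge\Phi(0)-\Phi(t)=\sum_i\lambda_ip_i\ge\lambda_Ld(K)$. ■

We record three elementary facts about profiles.

*Scaling.* Multiplying $\lambda$ by a positive constant leaves $h$ unchanged.

*Comparison.* Suppose that a second profile satisfies $\tilde T(x)=T(x)$ and $\tilde\Phi(t(x))\ge\Phi(t(x))$. Then $\tilde t(x)\ge t(x)$, so $\tilde h(x)\ge h(x)$.

*Balance.* At $t=t(x)$, put $U=\int_x^L\frac{\lambda}{1+t\lambda}$ and $B=\int_x^L\frac{\lambda^2}{1+t\lambda}$. Since $T(x)=U+tB$, the equation $\Phi(t)=T(x)$ reads

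$$\int_0^x\frac{\lambda}{1+t\lambda}=tB.\tag{5}$$

In particular, $t^2B\le x$. Since $d(x)=tU+t^2B$, it follows that $h(x)\le tU$. Cauchy–Schwarz gives $U^2\le(L-x)B$. Therefore

$$h(x)\le\sqrt{x(L-x)}\qquad\text{and}\qquad\frac{h(x)}x\le\frac U{tB}.\tag{6}$$

## PROOFS OF PROPOSITIONS AND THEOREMS

### The budget inequality

The main step merges the last two levels of a profile into one shorter level. The merge does not decrease $h$ at earlier points, and the length it saves pays for the last increment of $h$.

Let $0<J<K<L$ be real. Suppose that a profile equals $\ell\ge1$ on $(J,K]$ and $1$ on $(K,L]$. Write

$$n=K-J,\quad m=L-K,\quad a=t(J),\quad b=t(K),\quad \omega=\frac{h(K)-h(J)}n,$$

$$U(t)=\frac m{1+t}+\frac{n\ell}{1+t\ell},\qquad B(t)=\frac m{1+t}+\frac{n\ell^2}{1+t\ell},\qquad\theta(t)=\frac{B(t)}{U(t)}.$$

The *merged profile* $\tilde\lambda$ has length $\tilde L=J+(m+n\ell)/\theta(a)$. It equals $\lambda$ on $(0,J]$ and $\theta(a)$ on $(J,\tilde L]$.

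**Lemma 7.** *(i) The function $\tilde\lambda$ is a profile, and $\tilde h(x)\ge h(x)$ for $0<x\le J$.*

*(ii) If $0<\omega\le h(J)/J$, then $L-\tilde L\ge n\omega^2$.*

*Proof:* (i) The number $\theta(t)$ is a weighted average of $1$ and $\ell$, so $\tilde\lambda$ is nonincreasing. The ratio of the weight of $\ell$ to the weight of $1$ is $\frac{n\ell(1+t)}{m(1+t\ell)}$. This ratio is nonincreasing in $t$, and hence so is $\theta$. Since $U(t)+tB(t)=m+n\ell$, for $t\le a$ we have

$$U(t)=\frac{m+n\ell}{1+t\theta(t)}\le\frac{m+n\ell}{1+t\theta(a)}.$$

This says that $\Phi(t)\le\tilde\Phi(t)$ for $t\le a$. For $x\le J$ we have $t(x)\le a$ and $\tilde T(x)=T(x)$, so the comparison fact applies.

(ii) Put
$$Y=1+a\ell,\qquad Z=\frac{n\ell(1+a)}m,\qquad D=Y+\ell Z.$$
Then $\theta(a)=D/(Y+Z)$, and

$$L-\tilde L=n+m-\frac{(m+n\ell)(Y+Z)}D=\frac{(\ell-1)(mZ-nY)}{D}=\frac{n(\ell-1)^2}D.\tag{7}$$

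Since $d(K)=bm$ and $d(J)=a(m+n\ell)$, the definition of $\omega$ gives

$$m(b-a)=n(\omega+Y).\tag{8}$$

Let $Q(t)=\int_0^J\frac{\lambda}{1+t\lambda}$ and
$$\psi(t)=\frac{t(1+t\ell)}{1+t}=\ell t-\frac{(\ell-1)t}{1+t}.$$
The balance equation (5), applied at $J$ and at $K$, gives

$$(1+a\ell)Q(a)=m\psi(a)+an\ell^2,\qquad(1+b\ell)Q(b)=m\psi(b)-n\ell.$$

Because $\lambda\ge\ell$ on $(0,J]$, the function $(1+t\ell)Q(t)$ is nonincreasing. Hence $m(\psi(b)-\psi(a))\le n\ell Y$, that is,

$$m(b-a)\Big(\ell-\frac{\ell-1}{(1+a)(1+b)}\Big)\le n\ell Y.$$

By (8), this is equivalent to
$$\omega\ell(1+a)(1+b)\le(\ell-1)(\omega+Y).$$
Set $\rho=(\ell-1)/\omega$. Divide the last inequality by $\omega$ and use (8) to eliminate $b$. This gives

$$\rho Y\ge1+2a\ell+a^2\ell+Z(\omega+Y).\tag{9}$$

The right side exceeds $Y$, so $\rho>1$.

By (7), it remains to show that $\rho^2\ge D$. Suppose instead that $D>\rho^2$. The hypothesis on $\omega$ and (6) give $\omega\le\frac{Y+Z}{aD}$. Hence $a(\ell-1)\rho=a\omega\rho^2<Y+Z$, or equivalently

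$$a\ell\rho-Y<a\rho+Z.\tag{10}$$

Multiply (9) by $\rho$, and use
$$\rho Z(\omega+Y)=D-Y+Z(\rho Y-1)>\rho^2-Y+Z(\rho Y-1).$$
After rearranging, we obtain

$$a\ell\rho^2-(1+2a\ell)\rho+Y>a^2\ell\rho+Z(\rho Y-1).$$

The left side factors as $(\rho-1)(a\ell\rho-Y)$. By (10) and $\rho>1$,

$$(\rho-1)(a\rho+Z)>a^2\ell\rho+Z(\rho Y-1).$$

Subtract $(\rho-1)Z$ from both sides and divide by $a\rho$. The result is $\rho-1>a\ell+\ell Z$, that is, $\rho>D$. Then $\rho>\rho^2$, contradicting $\rho>1$. ■

**Proposition 8.** *For every profile of length $L$ and every finite set $X\subset(0,L)$, there is a nonincreasing step function $w\ge0$ on $(0,\infty)$ such that*

$$\int_0^\infty w^2\le L\qquad\text{and}\qquad\int_0^xw\ge h(x)\quad\text{for all }x\in X.$$

*Proof:* Decreasing rearrangement preserves both inequalities, so we need not check that the functions we construct are nonincreasing. We use induction on $|X|$, for all profiles at once.

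If $X$ is empty, take $w=0$. If $X=\{x\}$, take $w=\sqrt{(L-x)/x}$ on $(0,x]$ and zero elsewhere, and apply (6).

Otherwise, let $J<K$ be the two largest points of $X$. Replace $\lambda$ by its average on $(J,K]$, and by its average on $(K,L]$. A similar flattening is used by Guruswami & Sinop (2012). It preserves $T$ on $X$. It does not decrease $\Phi$, because $\lambda/(1+t\lambda)$ is concave in $\lambda$. By comparison and scaling, it therefore suffices to treat a profile of the form considered in Lemma 7. There are three cases.

1. Suppose that $\omega\le0$. Then $h(K)\le h(J)$, so the function for $X\setminus\{K\}$ also works at $K$.

2. Suppose that $\omega>h(J)/J$. Then $h(J)<\frac JKh(K)$. The nonincreasing function $w$ for $X\setminus\{J\}$ satisfies $\int_0^Jw\ge\frac JK\int_0^Kw\ge h(J)$, so it also works at $J$.

3. Suppose that $0<\omega\le h(J)/J$. Apply the induction hypothesis to the merged profile and $X\setminus\{K\}$, obtaining $\tilde w$. Let $w$ equal $\tilde w$ on $(0,J]$, $\omega$ on $(J,K]$, and zero afterwards. By Lemma 7(i), $w$ works on $X\setminus\{K\}$. Also $\int_0^Kw\ge h(J)+n\omega=h(K)$. Finally, Lemma 7(ii) gives $\int w^2\le\tilde L+n\omega^2\le L$. ■

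**Proof of Theorem 1:** Let $L=\operatorname{rank}\mathbf A\le N$. Apply Proposition 8 with $X=\{1,\dots,L-1\}$, and put $w_i=\int_{i-1}^iw$. These numbers are nonincreasing, and $\sum w_i^2\le\int w^2\le N$. For $K<L$, Lemma 6 gives the bound in (4). For $K\ge L$, we have $S_K=L\le K$.

To impose a cap $w_1\le\mu$, replace the concave function $W(x)=\int_0^xw$ by $\min\{W(x),\mu x\}$. If $\mu>0$, this either changes nothing or replaces $w$ by its average on an initial interval. If $\mu=0$, it replaces $w$ by zero. In each case, $w$ stays nonincreasing and $\int w^2$ does not increase. The cap $\mu=\kappa^2-1$ preserves (4) by Lemma 6. The cap $\mu=1/\varepsilon$ preserves it for $S_K^\varepsilon$, by (2) and $S_K^\varepsilon\le S_K$. ■

### Datasets that spend the budget

The error depends only on the Gram matrix $\mathbf G=\mathbf A^T\mathbf A$. We therefore specify $\mathbf G$, and take $\mathbf A=\mathbf G^{1/2}$ padded with zero rows.

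The examples of Deshpande & Vempala (2006) and Guruswami & Sinop (2012) have equal large eigenvalues above a flat floor. The next lemma allows unequal ones. The sum in its conclusion has the same form as the learning-curve bound of Opper & Vivarelli (1999).

**Lemma 9.** *Let $\mathbf V\in\mathbb R^{m\times n}$ have orthonormal columns and all entries equal to $\pm m^{-1/2}$. Let*
$$\mathbf G=\frac\tau m\mathbf I+\mathbf V\operatorname{diag}(\mu_i)\mathbf V^T,\qquad \tau>0,\quad\mu_i\ge0.$$
*If $r$ is real and $|\mathbb S|\le r\le m$, then*

$$\operatorname{err}(\mathbb S)\ge\Big(1-\frac rm\Big)\Big(\tau+\sum_i\frac{\mu_i}{1+r\mu_i/\tau}\Big).\tag{11}$$

*Proof:* By scaling, assume $\tau=m$. The right side decreases in $r$ and vanishes at $r=m$, so we may assume $r=|\mathbb S|<m$. Put $x=r/m$, and let $\mathbb T$ be the complement of $\mathbb S$.

The residuals of the columns in $\mathbb T$ have as Gram matrix the Schur complement $((\mathbf G^{-1})_{\mathbb T\mathbb T})^{-1}$. We have $\mathbf G^{-1}=\mathbf I-\mathbf Y\mathbf Y^T$, where $\mathbf Y=\mathbf V\operatorname{diag}\big(\sqrt{\mu_i/(1+\mu_i)}\big)$. Let $\mathbf Y_{\mathbb T}$ consist of the rows indexed by $\mathbb T$, and put $\mathbf H=\mathbf I_n-\mathbf Y_{\mathbb T}^T\mathbf Y_{\mathbb T}$, which is positive definite. Then

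$$\operatorname{err}(\mathbb S)=\operatorname{tr}(\mathbf I-\mathbf Y_{\mathbb T}\mathbf Y_{\mathbb T}^T)^{-1}=m-r+\operatorname{tr}(\mathbf H^{-1}-\mathbf I_n).$$

All entries of $\mathbf V$ have the same magnitude, so $H_{ii}=(1+x\mu_i)/(1+\mu_i)$. The inequality $(\mathbf H^{-1})_{ii}\ge1/H_{ii}$ now gives $(\mathbf H^{-1})_{ii}-1\ge(1-x)\mu_i/(1+x\mu_i)$, which proves (11). ■

**Proof of Theorem 2:** Let $n'$ be the power of two in $[n,2n)$, and let $m>N-2n$ be the largest multiple of $n'$ not exceeding $N$. The estimates below show that $m>0$ in both cases. Stack $m/n'$ copies of $n$ columns of a Hadamard matrix of order $n'$, and normalize. This gives a matrix $\mathbf V$ as in Lemma 9.

For $\lambda_1\ge\dots\ge\lambda_n\ge1$ to be chosen, take $\tau=m$ and $\mu_i=\lambda_i-1$. Then $\mathbf G$ has constant diagonal, and its eigenvalues are $\lambda_1,\dots,\lambda_n,1,\dots,1$.

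Suppose that $r$ columns have error at most $T_K$. Subtracting (11) from $\operatorname{tr}\mathbf G$ gives

$$\sum_{i\le K}\lambda_i\le r+\sum_{i\le n}\frac{r\lambda_i(\lambda_i-1)}{m+r(\lambda_i-1)}\le g(r),\qquad g(r):=r+\sum_{i\le n}\frac{r\lambda_i^2}{m+r\lambda_i}.\tag{12}$$

*Case (a).* Take $\lambda_i=2c_i$, so that $\kappa^2\le2c_1$. Then
$$0<\sum_i\lambda_i(\lambda_i-1)\le4C-2n<m.$$
The first inequality in (12) gives $2s_K\le2r$.

*Case (b).* Put $\delta=\eta^{1/5}$, which is less than $1/3$ by hypothesis. Since $n\le s_n^2/n\le\delta^5C$,

$$m\ge\frac C{1-3\delta}-2\delta^5C\ge\frac C{1-2\delta}.$$

Define

$$R_i=\delta C+\sum_{j\le i}c_j^2,\qquad\lambda_i=\frac{mc_i}{R_i}.$$

The $\lambda_i$ are nonincreasing. They are at least 1, because $m\ge(1+\delta)C=R_n$.

Fix $K$ and write $s=s_K$. Since $g$ is strictly increasing, it suffices by (12) to prove $g(s)\le\sum_{i\le K}\lambda_i$. We use $R_i\le R_K$ for $i\le K$, and $c_i^2/R_i^2\le1/R_{i-1}-1/R_i$ for $i>K$. These give

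$$\begin{aligned}
\frac{\sum_{i\le K}\lambda_i-g(s)}{sm}
&\ge\frac1s\sum_{i\le K}\frac{c_i}{R_i+sc_i}-\sum_{i>K}\frac{c_i^2}{R_i^2}-\frac1m\\
&\ge\frac1s\sum_{i\le K}\frac{c_i}{R_K+sc_i}-\frac1{R_K}+\frac1{R_n}-\frac1m
=\frac1{R_n}-\frac1m-\frac\Delta{R_K},
\end{aligned}$$

where $\Delta=\sum_{i\le K}\frac{c_i}{s+R_K/c_i}$.

Now $c_is_i\le s_i^2/i\le\delta^5C$ and $R_K\ge\delta C$, so $R_K/c_i\ge\delta^{-4}s_i$. Using $\ln(1+z)\le\sqrt z$, we obtain

$$\Delta\le\int_0^s\frac{du}{s+\delta^{-4}u}=\delta^4\ln(1+\delta^{-4})\le\delta^2.$$

Consequently,
$$\frac1{R_n}-\frac1m-\frac\Delta{R_K}\ge\frac{(1-\delta)-(1-2\delta)-\delta}C=0.\qquad■$$

The corollaries use two standard facts.

- *Hardy's inequality* (Hardy et al., 1952): for $z_i\ge0$, we have $\sum_{K\ge1}\big(\frac1K\sum_{i\le K}z_i\big)^2\le4\sum_iz_i^2$.
- *Domination:* if $v_1\ge\dots\ge v_n\ge0$ and the partial sums of $z\in\mathbb R^n$ are at least those of $v$, then $\|v\|_2\le\|z\|_2$. Indeed, summation by parts gives $\|v\|_2^2\le\langle v,z\rangle$.

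Given $w$ from Theorem 1, let $\bar w=(w_1+1,w_2,\dots,w_N,0,\dots)$, with partial sums $\bar W_K$. Then $S_K-K\le\bar W_K$ and $\|\bar w\|_2\le\sqrt N+1$.

**Proof of Corollary 3:** Suppose that a dataset in dimension $N$ has $S_K\ge s_K$ for all $K\le n$. Then $n\le S_n\le N$. The partial sums of $(1+\bar w_i)_{i\le n}$ are at least those of $c$, so domination gives
$$\sqrt C\le\sqrt n+\sqrt N+1.$$
The right side is at most $3\sqrt N$. Since $n\le\eta C$, it is also at most $\sqrt N+2\sqrt{\eta C}$. These are the two lower bounds. The upper bounds follow from Theorem 2. Rounding does not affect the limit, because $C\ge1/\eta$. ■

**Proof of Corollary 4:** (b) Let $v_i=\sqrt i-\sqrt{i-1}$ and $H=\sum_{i\le n}v_i^2=\frac14\ln n+O(1)$. If $\alpha>0$ and $S_K-K\ge\alpha\sqrt K$ for all $K\le n$, domination gives $\alpha\sqrt H\le\sqrt N+1$. This is the upper bound.

For the lower bound, fix $0<\xi<1$. Put $\alpha^2=(1-\xi)N/H$ and $c_i=1+\alpha v_i$. Then $s_K=K+\alpha\sqrt K$ and $C=(1-\xi+o(1))N$. Also $\eta=(\sqrt n+\alpha)^2/C\to0$. Thus Theorem 2(b) applies for large $n$. Now let $\xi\to0$.

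(a) For $K\le\operatorname{rank}\mathbf A$ we have $0\le S_K-K\le\bar W_K$. Hardy's inequality gives the upper bound. For sharpness, use the dataset just constructed with $n=\lfloor\sqrt N\rfloor$. Its rank is at least $n$, and
$$\sum_{K\le n}(S_K/K-1)^2\ge\alpha^2\ln n=(4-4\xi-o(1))N.$$

(c) Suppose that $[2^k,2^{k+1})$ contains such a $K$. Since $\bar W$ is nondecreasing, the indices $j\in[2^{k+1},2^{k+2})$ contribute at least $\theta^22^kN\cdot2^{-k-2}=\theta^2N/4$ to $\sum_j(\bar W_j/j)^2$. By Hardy's inequality, the whole sum is at most $4(\sqrt N+1)^2\le16N$. ■

### Positive tolerance

Let $\mathbf P_j$ be the orthogonal projector of $\mathbb R^{2^q}$ onto the vectors that are constant on each of $2^j$ consecutive blocks of equal length. The ranges of these projectors are nested. They are all diagonalized by the Sylvester–Hadamard matrix.

**Lemma 10.** *Let $\mathbf G=\sum_{j=0}^q2^{-j}\tau_j\mathbf P_j$ with all $\tau_j>0$, and let $1\le l\le q$. Then (11) holds for $|\mathbb S|\le r\le m$, with*

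$$m=2^l,\qquad\tau=\sum_{j\ge l}\tau_j,\qquad\mu_i=\sum_{j<l,\ 2^j\ge i}2^{-j}\tau_j.$$

*Proof:* The $\mu_i$ are the eigenvalues of $\mathbf F=\sum_{j<l}2^{-j}\tau_j\mathbf P_j$. We can write $\mathbf G$ as the convex combination

$$\mathbf G=\sum_{j\ge l}\frac{\tau_j}\tau\mathbf G_j,\qquad\mathbf G_j=2^{-j}\tau\mathbf P_j+\mathbf F.$$

The error is the minimum of $\operatorname{tr}((\mathbf I-\mathbf X)^T\mathbf G(\mathbf I-\mathbf X))$ over matrices $\mathbf X$ whose rows outside $\mathbb S$ vanish. It is therefore concave in $\mathbf G$, and it suffices to prove the bound for each $\mathbf G_j$.

Let the columns of $\mathbf E$ be the normalized indicators of the $2^j$ blocks. Then $\mathbf G_j=\mathbf E\mathbf G_j'\mathbf E^T$, where $\mathbf G_j'=2^{-j}\tau\mathbf I+\mathbf E^T\mathbf F\mathbf E$. Thus the samples of $\mathbf G_j$ are scaled repetitions of those of $\mathbf G_j'$. The error of $\mathbb S$ for $\mathbf G_j$ equals the error, for $\mathbf G_j'$, of the set of at most $r$ blocks that $\mathbb S$ meets.

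The matrix $\mathbf E^T\mathbf F\mathbf E$ has a Hadamard eigenbasis and the same nonzero eigenvalues as $\mathbf F$. So Lemma 9 applies to $\mathbf G_j'$, and $1-r/2^j\ge1-r/2^l$ completes the proof. ■

**Proof of Theorem 5:** Put $\beta=1/(48e^8)$ and $\gamma=\beta^2/16$. Choose integers $q,p\ge1$ such that $2^q\le N<2^{q+1}$ and $\zeta=2^{-p}\in[\varepsilon/\beta,2\varepsilon/\beta)$. Let $s_K=\sum_{i\le K}c_i$, and put $y_j=\beta s_{2^j}/4$ for $0\le j<q$.

Hardy's inequality gives $\sum_{j<q}2^{-j}s_{2^j}^2\le2\sum_{K\le N}(s_K/K)^2\le8N$. Together with $c_1\le1/\varepsilon$, this shows that

$$\zeta y_j\le2^j\qquad\text{and}\qquad\sum_{j<q}2^{-j}y_j^2\le2^q.\tag{13}$$

Define $u_j=\max\{\zeta,2^{-q}y_j\}$. By (13), $u_j\le\max\{\zeta,2^{(j-q)/2}\}\le1$. Let $\mathbf G$ be the matrix of Lemma 10 with

$$\tau_q=1,\qquad\tau_j=u_j\sum_{i>j}\tau_i\quad(j<q).$$

Fix $k<q$ and $K=2^k$. We apply Lemma 10 with $l=\min\{q,k+2p\}$ and $r=\beta y_k$. Since $2^{-l}=\max\{2^{-q},\zeta^2/K\}$, the bounds (13) imply

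$$ru_k\le K,\qquad r2^{-l}\le\beta u_k,\qquad\sum_{k<j<l}2^{-j}u_j^2\le\frac{\zeta^2}K+2^{-q}\le2\cdot2^{-l}.\tag{14}$$

In particular, $r\le2^l$. Moreover, $\sum_{k<j<l}u_j\le2p2^{-p}+\sum_{i\ge1}2^{-i/2}<4$. Hence

$$\sum_{j>k}\tau_j=\tau\prod_{k<j<l}(1+u_j)\le e^4\tau.\tag{15}$$

We split the sum in (11) at $K$. For $i\le K$ we have $\mu_i\ge\tau_k/K\ge u_k\tau/K$. By (14),

$$\sum_{i\le K}\frac{\mu_i}{1+r\mu_i/\tau}\ge\frac{u_k\tau}2.$$

For $i>K$, only the levels $k<j<l$ contribute to $\mu_i$. By (15), these levels satisfy $\tau_j\le e^4u_j\tau$. Since $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$,

$$\sum_{i>K}\mu_i^2\le\sum_{k<j,j'<l}2^{-|j-j'|/2}\frac{\tau_j}{2^{j/2}}\frac{\tau_{j'}}{2^{j'/2}}\le6\sum_{k<j<l}2^{-j}\tau_j^2\le12e^8\tau^22^{-l}.$$

It follows from (14) and the choice of $\beta$ that

$$\sum_{i>K}\frac{\mu_i}{1+r\mu_i/\tau}\ge\sum_{i>K}\mu_i-\frac r\tau\sum_{i>K}\mu_i^2\ge\sum_{i>K}\mu_i-\frac{u_k\tau}4.$$

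Put $\Theta=\tau+\sum_{i>K}\mu_i$ and $z=\beta u_k$, so that $\varepsilon\le z<1/2$. Since $\mathbf G\succeq\mathbf F$, we have $T_K\le\operatorname{tr}\mathbf G-\sum_{i\le K}\mu_i=\Theta$. By (15), $\Theta\le e^4\tau$. Therefore every set of at most $r$ columns satisfies

$$\operatorname{err}(\mathbb S)\ge(1-z)\Big(\Theta+\frac{u_k\tau}4\Big)\ge(1-z)(1+4z)\Theta>(1+z)\Theta\ge(1+\varepsilon)T_K.$$

Thus $S_{2^k}^\varepsilon>\beta^2s_{2^k}/4$ for every $k<q$.

For an arbitrary $K\le N$, choose $k<q$ with $2^k\le K<4\cdot2^k$. Then $S_K^\varepsilon\ge S_{2^k}^\varepsilon$ and $s_K\le4s_{2^k}$, so $S_K^\varepsilon\ge\gamma s_K$. ■
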